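\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,natbib,a4wide,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ph}{\phi_\infty}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{One Supermartingale for Unprojected Linear TD(0):\\A Short Proof of Simultaneous Robust and Fast Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Orabona proved that unprojected linear TD(0), run on one Markov trajectory with a stepsize that ignores the curvature $\omega$, has bounded iterates with high probability, and that its Polyak--Ruppert average attains a robust rate and a fast rate at once. We give a short proof of their theorem, with all of its explicit constants. We append the accumulated noise to the state and apply Ville's inequality to a single scalar supermartingale. Boundedness and both rates are then read off one inequality, with no stopped process, bootstrap, or vector-valued concentration. The proof applies to \emph{every} non-increasing square-summable stepsize. As a by-product, a larger stepsize improves the rates $\tO(\tau/\sqrt T)$ and $\tO(\tau^2/(\omega T))$ to $\tO(\sqrt{\tau/T})$ and $\tO(\tau/(\omega T))$, where $\tau$ is the mixing time.
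\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning with linear features estimates the value of a policy from one trajectory of a Markov chain \citep{sutton,tvr}. Two things make its high-probability analysis difficult: consecutive samples are dependent, and the noise grows with the iterate. Unless the iterates are projected, a bound on the noise seems to require a bound on the iterates, and conversely.

\paragraph{Robust and fast rates.}
A rate is called \emph{robust} if it does not involve the curvature $\omega$ of the problem, and \emph{fast} if it is of order $1/(\omega T)$ up to logarithms. \citet{lo26} showed that plain TD(0) with Polyak--Ruppert (PR) averaging attains both, with high probability, under one stepsize that does not depend on $\omega$. They break the circularity by stopping the process when it leaves a ball and solving a self-bounding inequality for the radius. Their fast rate then takes two more concentration arguments for vector-valued martingales.

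\paragraph{Our approach: a larger state on a logarithmic scale.}
We prove the same theorem from three observations.
\begin{itemize}
\item For a linear recursion, the increments of $\log\norm{x_t}$ depend on $x_t$ only through the unit vector $x_t/\norm{x_t}$. On this scale the noise is bounded from the start, so there is no circularity.
\item The TD error, the accumulated noise, and a constant coordinate together obey a linear recursion whose mean drift never points outward. A bound on this larger state therefore controls both the iterates and the noise sum needed for the fast rate.
\item The bias of Markovian sampling is removed by multiplying $\norm{x_t}^p$ by a factor built from the Poisson equation. We choose this factor to be at least $1$, so no smallness condition on the stepsize is needed.
\end{itemize}
The proof consists of one probabilistic lemma (Appendix~\ref{app:lemma}), two short deductions (Appendices~\ref{app:bounded} and~\ref{app:rates}), and a comparison of constants (Appendix~\ref{app:steps}).

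\section{Related Work}

\citet{brs} obtained robust and fast rates for projected TD(0) under Markovian sampling. Projections can be avoided by exploiting curvature, as in \citet{sy}, the short inductive proof of \citet{mitra}, and the high-probability analyses of \citet{samsonov} and \citet{durmus}. Without curvature, \citet{lo25} bounded the unprojected iterates in expectation. The closest work is \citet{lo26}, which contains the only earlier proof we know of the theorem treated here. We keep their setting, their estimate of the Poisson series, and their last steps: Jensen's inequality for the robust rate, and a bound on the residual of the average, in the tradition of \citet{pj}, for the fast rate.

Exponential supermartingales and Ville's inequality were applied to contractive stochastic approximation by \citet{cmz}. Closest to our technique, \citet{amz} treat Markov noise by adding a Poisson correction to such a supermartingale. They assume a strictly negative drift, and for stepsizes larger than $1/t$ they compare with an auxiliary projected algorithm. \citet{chandak} gives an elementary analysis of contractive maps with martingale noise, by induction over good events. These results rely on a contraction rate, which a robust bound cannot contain.

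Our tools have classical origins. Following the logarithm of the norm and the direction separately goes back to \citet{furstenberg} and \citet{khasminskii}. Functions of the form $\norm{x}^p$ times a function of the direction and the noise appear in the theory of moment Lyapunov exponents \citep{arnold}. Perturbing a Lyapunov function to cancel correlated noise is the method of \citet{bp} and \citet{kushner}, and the Poisson equation is standard in stochastic approximation \citep{bmp}. So is adding a constant coordinate to make an affine map linear. What we add is the inclusion of the accumulated noise in the state, and the finite-time form of the method in Lemma~\ref{lem:growth}.

\section{Setting and Assumptions}

Let $(s_t)_{t\ge0}$ be a Markov chain on a finite set $\mathcal S$, with transition matrix $P^\mu$ and any initial distribution. Fix a discount $\gamma\in(0,1)$, rewards with $|r(s,s')|\le r_\infty$, and features $\phi(s)\in\R^d$ with $\norm{\phi(s)}\le\ph$. Let $\Phi$ be the matrix with rows $\phi(s)^\top$. Unmarked norms are Euclidean norms or the induced operator norms.

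\begin{assumption}\label{ass}
The chain $(s_t)$ is irreducible and aperiodic, and $\Phi$ has rank $d$.
\end{assumption}

Let $\pi$ be the stationary distribution and $D\coloneqq\operatorname{diag}(\pi)$. The transitions $Z_t\coloneqq(s_t,s_{t+1})$ form a Markov chain on $\mathcal Z\coloneqq\{(s,s'):P^\mu(s,s')>0\}$. We call its kernel $P$; its stationary distribution is $\pi_Z(s,s')=\pi(s)P^\mu(s,s')$. Put $\F_t\coloneqq\sigma(Z_0,\dots,Z_t)$. As in \citet{lo26}, the mixing time $\tau=\tau_{\mathrm{mix}}$ is any number $\tau\ge1$ such that
\begin{equation}\label{eq:mix}
\norm{P^k(z,\cdot)-\pi_Z}_{\mathrm{TV}}\le4\cdot2^{-k/\tau}\qquad\text{for all }z\in\mathcal Z,\ k\ge0.
\end{equation}
Such a number exists because finite irreducible aperiodic chains converge geometrically in total variation \citep[Theorem~4.9]{lp}.

For $z=(s,s')$, let $A_z\coloneqq\phi(s)(\phi(s)-\gamma\phi(s'))^\top$ and $b_z\coloneqq r(s,s')\phi(s)$, and let $A$ and $b$ be their means under $\pi_Z$. From a fixed $\theta_0\in\R^d$, TD(0) and its PR average are
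\[
\theta_{t+1}=\theta_t+\eta_t(b_{Z_t}-A_{Z_t}\theta_t),\qquad
\bar\theta_T\coloneqq\frac1{S_T}\sum_{t<T}\eta_t\theta_t,\qquad S_T\coloneqq\sum_{t<T}\eta_t.
\]
Throughout, the stepsizes are deterministic, positive and non-increasing, with $H\coloneqq\sum_{t\ge0}\eta_t^2<\infty$.

\paragraph{Potential and curvature.}
For $V\in\R^{\mathcal S}$, let $\norm V_D^2\coloneqq V^\top DV$ and
\[
\norm V_{\mathrm{Dir}}^2\coloneqq V^\top(D-DP^\mu)V=\tfrac12\E_{\pi_Z}\bigl[(V(s)-V(s'))^2\bigr]\ge0,
\]
where the equality holds because both marginals of $\pi_Z$ equal $\pi$. Since $A=\Phi^\top D(I-\gamma P^\mu)\Phi$, every $e\in\R^d$ satisfies
\begin{equation}\label{eq:curv}
e^\top Ae=(1-\gamma)\norm{\Phi e}_D^2+\gamma\norm{\Phi e}_{\mathrm{Dir}}^2\ge\omega\norm e^2,
\qquad\omega\coloneqq(1-\gamma)\lambda_{\min}(\Phi^\top D\Phi)>0.
\end{equation}
(Any other $\omega>0$ satisfying this inequality serves equally well.) In particular, $\theta^*\coloneqq A^{-1}b$ is well defined. The potential of \citet{ollivier} and \citet{liu} is the middle expression in \eqref{eq:curv} at $e=\theta-\theta^*$, that is,
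\[
f(\theta)=(\theta-\theta^*)^\top A(\theta-\theta^*).
\]
It is nonnegative and convex, and $f(\theta^*)=0$. The scale of the problem is
\[
R=R_{\mathrm{base}}\coloneqq\max\{\norm{\theta_0-\theta^*},\ \norm{\theta^*},\ r_\infty/\ph\}.
\]
If $R=0$, then $\theta_t=\theta^*=0$ for all $t$ and all our bounds hold trivially. We therefore assume $R>0$.

\paragraph{Ville's inequality.}
We quote one probabilistic inequality \citep{ville}: if $(W_t)_{t\ge0}$ is a nonnegative supermartingale and $\lambda>0$, then $\mathbb P(\sup_tW_t\ge\lambda)\le\E[W_0]/\lambda$.

\section{Main Results}

We first bound the iterates and the error of their average for general stepsizes, and then specialize to the theorem of \citet{lo26}. Fix $\delta\in(0,1)$ and define
\begin{equation}\label{eq:kappa}
\sigma\coloneqq98\ph^2\sqrt{\tau H},\qquad
\varepsilon\coloneqq224\tau\ph^2\eta_0+\sigma^2+2\sigma\sqrt{\log(1/\delta)},\qquad
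\kappa\coloneqq2\exp(2\varepsilon).
\end{equation}
None of these quantities depends on $\omega$, $d$ or $T$.

\subsection{High-Probability Boundedness of the Iterates}

\begin{theorem}[Bounded iterates]\label{thm:bounded}
Under Assumption~\ref{ass}, there is an event $\mathcal E$ of probability at least $1-\delta$ on which
\[
\sup_{t\ge0}\ \norm{\theta_t-\theta^*}^2\le(\kappa-1)R^2.
\]
\end{theorem}

\paragraph{Proof Sketch.}
Let $x_t=(\theta_t-\theta^*,w_t,R)$, where $w_t$ is the noise accumulated before time $t$. This vector obeys a linear recursion, for which Ville's inequality gives
\[
\log\frac{\norm{x_T}^2}{R^2}+2\sum_{t<T}\frac{\eta_tf(\theta_t)}{\norm{x_t}^2}\le\log\kappa\qquad\text{for all }T.
\]
Dropping the sum proves the theorem. The full proof is in Appendices~\ref{app:lemma} and~\ref{app:bounded}.

\subsection{High-Probability Rates for Polyak--Ruppert Averaging}

\begin{theorem}[Simultaneous rates]\label{thm:rates}
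The event $\mathcal E$ of Theorem~\ref{thm:bounded} can be chosen so that on it, for all $T\ge1$,
\[
f(\bar\theta_T)-f(\theta^*)\le\min\left\{\frac{3\kappa R^2}{\omega S_T^2},\ \frac{\kappa R^2\log\kappa}{2S_T}\right\}.
\]
\end{theorem}

\paragraph{Proof Sketch.}
The sum that we just dropped gives the robust rate. The bound on $\norm{x_T}$ gives the fast rate, because $S_TA(\bar\theta_T-\theta^*)=\theta_0-\theta_T+w_T$. The full proof is in Appendix~\ref{app:rates}.

\medskip
The next statement contains Theorem~4.1 of \citet{lo26}, where $\ell=\sqrt{2\log(2/\delta)}$, and their Theorem~4.2, where $\ell=\sqrt{2\log(8/\delta)}$.

\begin{corollary}[The theorem of Lee and Orabona]\label{cor:lo}
Let Assumption~\ref{ass} hold. Let $(a_t)$ be positive and non-increasing, with $a_0\le1$ and $Q\coloneqq\sum_ta_t^2<\infty$. For $\ell\ge\sqrt{2\log(2/\delta)}$, put $A_1\coloneqq1536\,\ell\sqrt Q+2304$ and $A_2\coloneqq2706\,Q$. Take
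\[
\eta_t=\frac{a_t}{c\tau\ph^2},\qquad c>\frac{A_1+\sqrt{A_1^2+4A_2}}2,\qquad\rho\coloneqq\frac{2c}{\sqrt{c^2-A_1c-A_2}}.
\]
Then, with probability at least $1-\delta$, we have $\sup_t\norm{\theta_t}\le\rho R$ and, for all $T\ge1$,
\begin{equation}\label{eq:lo}
f(\bar\theta_T)-f(\theta^*)\le\min\left\{\frac{9R^2}{\omega S_T^2},\frac{2R^2}{S_T}\right\}
\le\min\left\{\frac{C_{\mathrm{fast}}^2}{\omega S_T^2},\frac{C_{\mathrm{robust}}}{S_T}\right\},
\end{equation}
where
\begin{align*}
C_{\mathrm{fast}}&\coloneqq\rho R\bigl[2+2\tau\ph^2(264\eta_0+176\,\ell\sqrt H)+192\tau\ph^4H\bigr],\\
C_{\mathrm{robust}}&\coloneqq\rho^2R^2\bigl[0.5+2\tau\ph^2(288\eta_0+192\,\ell\sqrt H)+(672\tau+4.5)\ph^4H\bigr].
\end{align*}
\end{corollary}

Since \eqref{eq:kappa} involves $H$ only through $\tau H$, the stepsize can be larger by a factor of order $\sqrt\tau$ once $t\ge\tau$.

\begin{corollary}[A better dependence on the mixing time]\label{cor:tau}
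Let Assumption~\ref{ass} hold. Define $A_1$ as above for $a_t=1/(\sqrt{t+1}\log(t+3))$, let $c>A_1$, and take
\[
\eta_t=\frac1{c\ph^2\sqrt{\tau(t+\tau)}\,\log(t+3)}.
\]
Then, with probability at least $1-\delta$, we have $\sup_t\norm{\theta_t-\theta^*}\le\sqrt2R$ and, for all $T\ge\tau$,
\[
f(\bar\theta_T)-f(\theta^*)\le R^2\min\left\{\frac{18c^2\ph^4\,\tau\log^2(T+2)}{\omega T},\ \frac{3c\ph^2\sqrt\tau\,\log(T+2)}{\sqrt T}\right\}.
\]
\end{corollary}

Both corollaries come from checking that $\kappa<3$, which is done in Appendix~\ref{app:steps}.

\section{Detailed Comparison with Prior Results}

\paragraph{Prior work on bounded iterates.}
The proof of \citet[Appendices~A--C]{lo26} has ten lemmas. It solves three Poisson equations, and for each it bounds a remainder by summation by parts and a martingale by the inequality of \citet{pinelis}. It also uses a stopped process, a bootstrap on the radius, and a union bound over four events. The proof here solves one Poisson equation and checks one supermartingale inequality.

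Their bootstrap closes only if $c$ exceeds a threshold depending on $\delta$, and the resulting radius $\rho R$ diverges at that threshold. Theorem~\ref{thm:bounded} has no threshold, so one schedule gives a finite bound at every confidence level. The stepsize may even ignore $\tau$. Appendix~\ref{app:steps} shows that this costs a factor exponential in $\tau$, whereas the factor in \citet[Appendix~E]{lo26} is doubly exponential.

\paragraph{Prior work on robust rates.}
The robust rate of \citet{lo26} is $\tO(\tau/\sqrt T)$. A rate $\tO(\sqrt{\tau/T})$ was obtained by \citet{dl} for a modified TD algorithm, which has the advantage of adapting to an unknown $\tau$. Corollary~\ref{cor:tau} needs $\tau$, but gives this rate with high probability for plain unprojected TD(0).

\paragraph{Prior work on fast rates.}
Fast rates linear in $\tau$ were proved by \citet{samsonov} with data dropping and by \citet{durmus} with a curvature-dependent stepsize. \citet[Section~5]{lo26} leave open whether their factor $\tau^2$ comes from the analysis or is the price of using neither device. Corollary~\ref{cor:tau} shows that linear dependence is possible with neither, for a different stepsize from theirs. We prove no lower bound. As in their result, our bound forgets the initial error at a polynomial rate rather than an exponential one.

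\appendix

\section{A Supermartingale for Linear Recursions with Markov Noise}\label{app:lemma}

\begin{lemma}[Growth of a linear recursion]\label{lem:growth}
Let $G:\mathcal Z\to\R^{N\times N}$ satisfy $\norm{G(z)}\le L$ for all $z$, where $L>0$, and let $\bar G$ be its mean under $\pi_Z$. Let $x_0$ be fixed, let $x_{t+1}=x_t+\eta_tG(Z_t)x_t$, and suppose that $x_t$ is never zero. Put $v_t\coloneqq x_t/\norm{x_t}$ and $\sigma\coloneqq14L\sqrt{\tau H}$. Then, with probability at least $1-\delta$, for all $T\ge0$,
\[
Y_T\coloneqq\log\frac{\norm{x_T}}{\norm{x_0}}-\sum_{t<T}\eta_tv_t^\top\bar Gv_t\ \le\ 32\tau L\eta_0+\sigma^2+2\sigma\sqrt{\log(1/\delta)}.
\]
\end{lemma}

\begin{proof}
\emph{One step.}
Let $h_t\coloneqq v_t^\top(G(Z_t)-\bar G)v_t$, so that $|h_t|\le2L$. We have
\begin{equation}\label{eq:step}
Y_{t+1}-Y_t\le\eta_th_t+\tfrac12L^2\eta_t^2,\qquad\norm{v_{t+1}-v_t}\le2L\eta_t.
\end{equation}
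The first bound follows from $\norm{x_{t+1}}^2/\norm{x_t}^2\le1+2\eta_tv_t^\top G(Z_t)v_t+L^2\eta_t^2$ and $\log y\le y-1$. For the second, $x_{t+1}/\norm{x_t}$ is within $L\eta_t$ of the unit vector $v_t$, and hence also of its nearest unit vector $v_{t+1}$. Note that $Y_{t+1}$ and $v_{t+1}$ are $\F_t$-measurable.

\medskip\noindent\emph{The correction.}
Let $K\coloneqq32\tau L$ and
\[
U(z)\coloneqq\frac K2I+\sum_{k\ge0}\bigl((P^kG)(z)-\bar G\bigr),\qquad\text{where }(P^kG)(z)=\sum_{z'}P^k(z,z')G(z').
\]
By \eqref{eq:mix}, the norms of the terms of the series sum to at most $8L/(1-2^{-1/\tau})$. This is at most $K/2$, because $1-2^{-y}\ge y/2$ on $[0,1]$. Hence $U(z)$ has norm at most $K$ and a nonnegative quadratic form, and so does the average $(PU)(z)$. Shifting the series gives the Poisson equation $PU=U-(G-\bar G)$.

Fix $p\ge1$ and put
\[
m_t\coloneqq1+p\eta_t\,v_t^\top U(Z_t)v_t,\qquad\text{so that}\qquad1\le m_t\le1+pK\eta_t.
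\]
Then
\begin{align}
\E[m_{t+1}\mid\F_t]
&=1+p\eta_{t+1}\,v_{t+1}^\top(PU)(Z_t)v_{t+1}\notag\\
&\le1+p\eta_t\,v_t^\top(PU)(Z_t)v_t+4pKL\eta_t^2\notag\\
&=m_t-p\eta_th_t+4pKL\eta_t^2\notag\\
&\le m_t\bigl(1-p\eta_th_t+6p^2KL\eta_t^2\bigr).\label{eq:m}
\end{align}
In the second line, we first raise $\eta_{t+1}$ to $\eta_t$, using that the quadratic form is nonnegative. We then replace $v_{t+1}$ by $v_t$, which changes the form by at most $2K\norm{v_{t+1}-v_t}\le4KL\eta_t$. The third line is the Poisson equation. The last line uses $(m_t-1)p\eta_th_t\le2p^2KL\eta_t^2$ together with $m_t\ge1$ and $p\ge1$.

\medskip\noindent\emph{The supermartingale.}
Combine \eqref{eq:step} with \eqref{eq:m} and $1+y\le\exp(y)$. The terms in $h_t$ cancel, and $6KL+L^2/2\le196\tau L^2$, so
\[
W_t\coloneqq m_t\exp\Bigl(pY_t-196p^2\tau L^2\sum_{k<t}\eta_k^2\Bigr)
\]
is a nonnegative supermartingale. Since $W_0=m_0\le\exp(pK\eta_0)$, Ville's inequality gives $\sup_TW_T\le\exp(pK\eta_0)/\delta$ with probability at least $1-\delta$. On this event, as $m_T\ge1$,
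\[
Y_T\le K\eta_0+p\sigma^2+\frac{\log(1/\delta)}p\qquad\text{for all }T\ge0.
\]
The choice $p=1+\sqrt{\log(1/\delta)}/\sigma$ completes the proof.
\end{proof}

\section{Bounded Iterates: Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

Let $e_t\coloneqq\theta_t-\theta^*$ and $\xi_z\coloneqq b_z-A_z\theta^*$, so that $e_{t+1}=e_t+\eta_t(\xi_{Z_t}-A_{Z_t}e_t)$. Define the accumulated noise $w_t$ by $w_0=0$ and
\begin{equation}\label{eq:w}
w_{t+1}-w_t=e_{t+1}-e_t+\eta_tAe_t=\eta_t\bigl(\xi_{Z_t}+(A-A_{Z_t})e_t\bigr).
\end{equation}
The vector $x_t\coloneqq(e_t,w_t,R)\in\R^{2d+1}$ satisfies $\norm{x_t}\ge R>0$, $\norm{x_0}^2\le2R^2$, and $x_{t+1}=x_t+\eta_tG(Z_t)x_t$, where
\[
G(z)\coloneqq\begin{pmatrix}-A_z&0&\xi_z/R\\A-A_z&0&\xi_z/R\\0&0&0\end{pmatrix}
\qquad\text{has mean}\qquad
\bar G=\begin{pmatrix}-A&0&0\\0&0&0\\0&0&0\end{pmatrix}.
\]
Here we used that $\xi_z$ has mean $b-A\theta^*=0$. In particular, $v_t^\top\bar Gv_t=-f(\theta_t)/\norm{x_t}^2$.

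We have $\norm{A_z}\le2\ph^2$, $\norm{A-A_z}\le4\ph^2$, and $\norm{\xi_z}\le r_\infty\ph+2\ph^2\norm{\theta^*}\le3\ph^2R$. Summing the squared norms of the blocks gives $\norm{G(z)}^2\le(4+16+9+9)\ph^4$. So Lemma~\ref{lem:growth} applies with $L=7\ph^2$, and its bound is then the number $\varepsilon$ in \eqref{eq:kappa}. Doubling it and using $\norm{x_0}^2\le2R^2$, we obtain an event $\mathcal E$ of probability at least $1-\delta$ on which
\begin{equation}\label{eq:master}
\log\frac{\norm{x_T}^2}{R^2}+2\sum_{t<T}\frac{\eta_tf(\theta_t)}{\norm{x_t}^2}\le\log2+2\varepsilon=\log\kappa\qquad\text{for all }T\ge0.
\end{equation}
Both terms on the left are nonnegative. Dropping the second gives
\begin{equation}\label{eq:ball}
\norm{e_T}^2+\norm{w_T}^2+R^2=\norm{x_T}^2\le\kappa R^2\qquad\text{for all }T\ge0,
\end{equation}
which proves the theorem.\qed

\section{Convergence Rates: Proof of Theorem~\ref{thm:rates}}\label{app:rates}

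We work on the event $\mathcal E$ of Appendix~\ref{app:bounded}.

\paragraph{Robust rate.}
By Jensen's inequality, \eqref{eq:ball} and \eqref{eq:master}, in that order,
\[
S_Tf(\bar\theta_T)\le\sum_{t<T}\eta_tf(\theta_t)\le\kappa R^2\sum_{t<T}\frac{\eta_tf(\theta_t)}{\norm{x_t}^2}\le\frac{\kappa R^2\log\kappa}2.
\]

\paragraph{Fast rate.}
Let $\bar e\coloneqq\bar\theta_T-\theta^*$. Summing \eqref{eq:w} over $t<T$ gives $S_TA\bar e=e_0-e_T+w_T$. By Cauchy--Schwarz and \eqref{eq:ball},
\[
S_T^2\norm{A\bar e}^2\le3\bigl(R^2+\norm{e_T}^2+\norm{w_T}^2\bigr)\le3\kappa R^2.
\]
By \eqref{eq:curv}, $\omega\norm{\bar e}^2\le f(\bar\theta_T)\le\norm{\bar e}\norm{A\bar e}$. Hence $\norm{\bar e}\le\norm{A\bar e}/\omega$, and $f(\bar\theta_T)\le\norm{A\bar e}^2/\omega\le3\kappa R^2/(\omega S_T^2)$.\qed

\section{Explicit Stepsize Schedules}\label{app:steps}

Since $\tau\ge1$, the schedules in Corollaries~\ref{cor:lo} and~\ref{cor:tau} both satisfy
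\[
\tau\ph^2\eta_0\le1/c,\qquad\tau\ph^4H\le Q/c^2,\qquad u\coloneqq A_1/c<1.
\]
Hence $\sigma\le98\sqrt Q/c\le1\le\ell$. Also $2\sqrt{\log(1/\delta)}\le\sqrt2\,\ell$, so
\begin{equation}\label{eq:eps}
\varepsilon\le\frac{224}c+(1+\sqrt2)\,\ell\sigma\le\frac{224+237\,\ell\sqrt Q}c\le\frac u6.
\end{equation}
By convexity and $\exp(1/3)<3/2$, it follows that $\kappa\le2\exp(u/3)\le2+u<3$. As $\frac32\log3<2$, Theorems~\ref{thm:bounded} and~\ref{thm:rates} give, on $\mathcal E$ and for all $T\ge1$,
\begin{equation}\label{eq:clean}
\sup_t\ \norm{\theta_t-\theta^*}\le R\sqrt{1+u},\qquad
f(\bar\theta_T)\le\min\left\{\frac{9R^2}{\omega S_T^2},\frac{2R^2}{S_T}\right\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:lo}]
We have $\rho=2/\sqrt{1-u-A_2/c^2}\ge2/\sqrt{1-u}\ge2\sqrt{1+u}$. Thus \eqref{eq:clean} gives $\norm{\theta_t}\le R+R\sqrt{1+u}\le\rho R$, as well as the first inequality in \eqref{eq:lo}. The second holds because $C_{\mathrm{fast}}\ge2\rho R\ge4R$ and $C_{\mathrm{robust}}\ge\rho^2R^2/2\ge2R^2$.
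\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
For $T\ge\tau$ we have $S_T\ge T\eta_{T-1}\ge\sqrt T/\bigl(c\ph^2\sqrt{2\tau}\log(T+2)\bigr)$. Substitute this into \eqref{eq:clean}, and use $u<1$ and $2\sqrt2<3$.
\end{proof}

\paragraph{Stepsizes that do not use $\tau$.}
Take $\eta_t=a_t/(c\ph^2)$, with $(a_t)$ and $c$ as in Corollary~\ref{cor:lo}. Each term of $\varepsilon$ in \eqref{eq:kappa} is at most $\tau$ times its value at $\tau=1$, and \eqref{eq:eps} bounds the sum of those values by $1/6$. So Theorems~\ref{thm:bounded} and~\ref{thm:rates} hold with $\kappa\le2\exp(\tau/3)$.

\end{document}
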